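# Sharp bandwidth thresholds for quadratic shrinkage of large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the optimality of the quadratic-inverse shrinkage formula of Ledoit and Wolf (2022) extends. The variates are i.i.d. with a finite 16th moment, and the population eigenvalues have a limiting distribution and are bounded away from zero and infinity. The ratio of the dimension $p$ to the sample size $n$ may have any positive finite limit, including one. Let $\Delta:=|n-p|+1$ and let the bandwidth $h$ tend to zero. The formula attains the loss of the finite-sample oracle, in probability, under Frobenius loss if and only if $nh\to\infty$, and under Inverse Stein's loss if and only if $nh^2\Delta\to\infty$. Given $nh\to\infty$, it does so under Minimum Variance loss if and only if $nh^4\Delta^3\to\infty$. At $p=n$, the recommended bandwidth makes the Minimum Variance loss diverge at the exact rate $n^{0.4}$ in probability. For normal data with $p=n$, the expectation of that loss is at least of order $\sqrt n$, even if $h\in(0,1]$ is chosen with knowledge of the true covariance matrix. A floor on the local bandwidth restores optimality under all three losses whenever $h\to0$ and $nh\to\infty$.

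**Keywords:** Bandwidth; hard edge; large-dimensional asymptotics; Minimum Variance loss; Stein shrinkage

## 1. Introduction

A covariance matrix is often estimated only in order to be inverted. Portfolio weights, beamformers and discriminant directions all depend on the inverse, and a few eigenvalues that are far too small can spoil them. The sample covariance matrix is most exposed to this problem when the dimension $p$ is close to the sample size $n$. Shrinkage is meant to remove it.

The quadratic-inverse shrinkage (QIS) estimator of Ledoit and Wolf (2022) is a closed-form rule with one tuning parameter, a bandwidth $h$. Its authors prove that the same formula is asymptotically optimal under the Frobenius, Inverse Stein's and Minimum Variance losses. Their theory assumes $p/n\to c\ne1$ and $h\sim Kn^{-\alpha}$ with $0<\alpha<2/5$. They leave two matters to simulation: how the bandwidth should depend on the concentration $p/n$ (their Section 6), and whether the estimator works at $p=n$ (their Remark 5.1, which reports that it does).

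We find the exact conditions. With $\Delta:=|n-p|+1$, among bandwidths satisfying $h\to0$ and $nh\to\infty$, they are as follows.

| Loss | QIS attains the oracle | Range of $\alpha$ if $c\neq1$ | Range of $\alpha$ if $p=n$ |
|---|---|---|---|
| Frobenius | always | $(0,1)$ | $(0,1)$ |
| Inverse Stein | iff $nh^2\Delta\to\infty$ | $(0,1)$ | $(0,1/2)$ |
| Minimum Variance | iff $nh^4\Delta^3\to\infty$ | $(0,1)$ | $(0,1/4)$ |

For the first two losses we also show that $nh\to\infty$ is necessary. Thus the exponent $2/5$ can be raised to $1$ and no further. Near $p=n$ the three losses have different thresholds, although they share one oracle. The recommended exponent $\alpha=0.35$ lies between two of these thresholds. At $p=n$ it is optimal under the first two losses, while its Minimum Variance loss diverges. By comparison, the identity matrix has bounded Minimum Variance loss.

The cause is the squared amplitude that makes the formula quadratic. A sample eigenvalue makes no contribution to the Stein shrinker at its own location, but it does contribute to the conjugate of the shrinker. Near zero, a bandwidth proportional to the eigenvalue is narrower than the spacing of the eigenvalues, and this contribution takes over. For normal data with $p=n$, no choice of $h\in(0,1]$ keeps the expected Minimum Variance loss bounded. Widening the window for the smallest eigenvalues alone cures the problem.

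The limiting oracle is due to Ledoit and Péché (2011). Ding, Li and Yang (2024) and Lin and Pan (2024) connect it to the finite-sample oracle. The latter also obtain convergence rates for an estimator with an additive bandwidth. They assume moments of all orders and a regular spectrum with edges away from zero, which excludes $c=1$. Bodnar, Derumigny and Parolya (2026) allow every $c>0$ for a different, polynomial family of estimators under quadratic losses. Karamikabir and Arashi (2026) observe nearly singular QIS estimates in simulations with $p$ near $n$. We know of no earlier necessary conditions on the bandwidth of QIS, and of no theory for it at $c=1$.

Exact thresholds require resolvent estimates down to the eigenvalue spacing, without logarithmic losses. Our proof descends through scales in the manner of Cacciapuoti, Maltsev and Schlein (2015), who obtained such estimates for Wigner matrices. The same authors (2013) studied the hard edge for an identity population, and Knowles and Yin (2017) treated general populations at scales above $n^{-1+\epsilon}$. The two-sided bound proved here (Lemma A.3) covers a general population, the hard edge and the scale $1/n$ together.

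Section 2 rewrites the estimator and isolates the critical term. Section 3 gives the thresholds and the size of the failure beyond them. Section 4 gives the lower bound for the square case, and Section 5 the repair. Section 6 concludes. The appendices contain the proofs of the theorems.

## 2. Finite-sample analysis

### 2.1. General setup

Let $Y$ be an $n\times p$ matrix of i.i.d. mean-zero rows with covariance matrix $\Sigma$, and let $S:=Y'Y/n$. Dependence on $n$ is mostly suppressed. Put
$$r:=\min(p,n),\qquad \Delta:=|n-p|+1 .$$
Suppose that $S$ has rank $r$. Under our assumptions this has probability tending to one, and estimators may be defined arbitrarily otherwise. The positive eigenvalues of $S$ are $\lambda_1\le\dots\le\lambda_r$, and $\lambda_i:=0$ for $i>r$. Write $s_i:=\sqrt{\lambda_i}$, and let $u_1,\dots,u_p$ be corresponding orthonormal eigenvectors.

We consider estimators $\widetilde\Sigma=\sum_i\delta_iu_iu_i'$ with $\delta_i>0$ and a common value $\delta_0$ for all $i>r$.

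### 2.2. Loss functions

**Definition 2.1.** The Frobenius, Inverse Stein's and Minimum Variance losses are
$$\mathcal L^{\rm FR}:=\tfrac1p\mathsf{Tr}\big[(\widetilde\Sigma-\Sigma)^2\big],\qquad 
\mathcal L^{\rm IS}:=\tfrac1p\mathsf{Tr}(\Sigma\widetilde\Sigma^{-1})-\tfrac1p\log\det(\Sigma\widetilde\Sigma^{-1})-1,$$
$$\mathcal L^{\rm MV}:=\frac{\mathsf{Tr}(\widetilde\Sigma^{-1}\Sigma\widetilde\Sigma^{-1})/p}{[\mathsf{Tr}(\widetilde\Sigma^{-1})/p]^2}-\frac1{\mathsf{Tr}(\Sigma^{-1})/p}.$$

The *finite-sample oracle* uses $\bar d_i:=u_i'\Sigma u_i$ for $i\le r$. On the null space it uses the average $\bar d_0$ of these quantities over $i>r$. The *regret* $\mathcal R$ of an estimator is its loss minus that of the oracle. Expanding the traces in the basis $(u_i)$ gives
$$\mathcal R^{\rm FR}=\frac1p\sum_i(\delta_i-\bar d_i)^2,\qquad 
\mathcal R^{\rm IS}=\frac1p\sum_i\psi\Big(\frac{\bar d_i}{\delta_i}\Big),\qquad 
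\mathcal R^{\rm MV}=\frac1p\sum_i\bar d_i(\pi_i-\bar\pi_i)^2. \tag{2.1}$$
Here $\psi(t):=t-1-\log t$, $\pi_i:=p\,\delta_i^{-1}/\sum_j\delta_j^{-1}$ and $\bar\pi_i:=p\,\bar d_i^{-1}/\sum_j\bar d_j^{-1}$. The last identity uses the fact that $\bar d_i\bar\pi_i$ does not depend on $i$. Note also that $\mathcal R^{\rm MV}\le p^{-1}\sum_i\bar d_i\pi_i^2$.

### 2.3. The shrinkage formula as a squared modulus

For $h>0$ and $i\le r$, define
$$a_i(h):=\frac{(n-p)_+}{ns_i}+\frac1n\sum_{j=1}^r\frac{s_i}{\lambda_i(1+\mathrm ih)-\lambda_j}. \tag{2.2}$$

**Proposition 2.1.** *The estimator $\widehat\Sigma(h)$ given by Equations (4.12) and (5.1) of Ledoit and Wolf (2022) has eigenvalues*
$$\widehat\delta_i=|a_i(h)|^{-2}\quad(i\le r),\qquad \widehat\delta_0^{-1}=\frac{p-n}{n^2}\sum_{j\le r}\lambda_j^{-1}\quad(\text{if }p>n).$$
*Moreover,*
$$|a_i(h)|\ge\frac1{nhs_i}. \tag{2.3}$$

**Proof.** Their smoothed Stein shrinker $\widehat\theta$ and its conjugate $\widehat\theta^*$ satisfy
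$$\widehat\theta(\lambda_i^{-1})-\mathrm i\,\widehat\theta^*(\lambda_i^{-1})=\frac1r\sum_{j\le r}\frac{\lambda_i}{\lambda_i(1+\mathrm ih)-\lambda_j}.$$
Expanding $|a_i|^2$ therefore gives their formulas. Every summand in (2.2) has negative imaginary part, and the summand $j=i$ contributes $-\mathrm i/(nhs_i)$. □

The smallest $s_i$ turn out to be of order $\Delta/n$, and the number of them at that scale is of order $\Delta$. By (2.3), the corresponding $\widehat\delta_i$ are at most of order $(\Delta h)^2$. The theorems below show that this effect alone determines the thresholds near $p=n$.

## 3. Exact conditions on the bandwidth

### 3.1. Large-dimensional asymptotics

**Assumption 3.1 (Dimension).** $c_n:=p/n\to c\in(0,\infty)$.

**Assumption 3.2 (Data generating process).**

a. $Y=X\Sigma^{1/2}$, where the entries of $X$ are i.i.d. from a fixed law with mean zero, variance one and finite 16th moment.

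b. $\Sigma$ is nonrandom, its eigenvalues lie in a fixed interval $[\underline T,\overline T]\subset(0,\infty)$, and their empirical distribution converges weakly to a law $H$.

These are the assumptions of Ledoit and Wolf (2022), except that $c=1$ is allowed and the support of $H$ may have any shape.

An estimator is called *efficient* under a loss if its regret tends to zero in probability. We write $A_n\asymp_PB_n$ if both $A_n/B_n$ and $B_n/A_n$ are bounded in probability.

### 3.2. Three thresholds

**Theorem 3.1.** *Under Assumptions 3.1–3.2, let $h=h_n>0$ be nonrandom and tend to zero.*

a. *$\widehat\Sigma(h)$ is efficient under Frobenius loss if and only if $nh\to\infty$.*

b. *It is efficient under Inverse Stein's loss if and only if $nh^2\Delta\to\infty$.*

c. *Provided that $nh\to\infty$, it is efficient under Minimum Variance loss if and only if $nh^4\Delta^3\to\infty$.*

If $c\ne1$, then $\Delta$ is of order $n$, and all three conditions reduce to $nh\to\infty$.

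### 3.3. Size of the regret beyond the thresholds

**Theorem 3.2.** *Under Assumptions 3.1–3.2, let $h$ be nonrandom with $h\to0$ and $nh\to\infty$.*

a. *If $nh^2\Delta$ is bounded, then $\mathcal R^{\rm IS}(\widehat\Sigma(h))\asymp_P(nh^2\Delta)^{-1}$.*

b. *If $nh^4\Delta^3$ is bounded, then $\Delta=o(n)$ and*
$$\mathcal R^{\rm MV}(\widehat\Sigma(h))\asymp_P\min\Big\{\frac1{nh^4\Delta^3},\ \frac n\Delta\Big\}.$$

The bandwidth recommended in Equation (6.3) of Ledoit and Wolf (2022) is of order $n^{-0.35}$. Substituting it gives the following.

**Corollary 3.1.** *Under Assumptions 3.1–3.2, QIS with the recommended bandwidth is efficient under the Frobenius and Inverse Stein's losses. It is efficient under Minimum Variance loss if and only if $\Delta/n^{2/15}\to\infty$. If $\Delta=O(n^{2/15})$, then $\mathcal R^{\rm MV}\asymp_Pn^{0.4}/\Delta^3$.*

For example, at $p=n$, discarding $\lceil\sqrt n\rceil$ observations turns a divergent Minimum Variance regret into a vanishing one.

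**Remark 3.1.** In practice, QIS is rescaled to have the same trace as $S$. This leaves the Minimum Variance loss unchanged. When $h\to0$ and $nh\to\infty$, the scaling factor tends to one in probability, by Theorem 3.1(a) and the identity $\sum_i\bar d_i=\mathsf{Tr}\,\Sigma$. The proofs are unaffected by such a factor, so for these bandwidths all results of this section also hold after rescaling.

## 4. Square case

At $p=n$, Theorem 3.1 suggests using a larger bandwidth. That restores convergence in probability, but it does not control the expected loss.

**Theorem 4.1.** *Let $p=n$, let Assumption 3.2 hold, and let the data be normal. There is $\gamma>0$ such that, for all large $n$ and all $h_0\in(0,1]$,*
$$\mathbb E\Big[\inf_{0<h\le h_0}\mathcal R^{\rm MV}\big(\widehat\Sigma(h)\big)\Big]\ \ge\ \gamma\min\Big\{n,\frac{\sqrt n}{h_0}\Big\}.$$

The infimum is inside the expectation. Hence every rule for choosing $h\in(0,1]$ has expected regret at least $\gamma\sqrt n$, even if it uses both the data and $\Sigma$. For the recommended bandwidth the bound is $\gamma n^{0.85}$.

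## 5. A floor on the local bandwidth

On the scale of singular values, the smoothing window at $s_i$ has width of order $hs_i$. The repair is to keep this width from falling below the order $1/n$ of the spacing. With $\bar\lambda:=\mathsf{Tr}(S)/p$, set
$$h_i:=\max\Big\{h,\ \frac1n\sqrt{\bar\lambda/\lambda_i}\Big\},\qquad \widehat\delta_i^{\,+}:=|a_i(h_i)|^{-2}\quad(i\le r),$$
and keep $\widehat\delta_0$. Call the resulting estimator $\widehat\Sigma^+(h)$. It is in closed form, is scale and rotation equivariant, and has no additional tuning parameter.

**Theorem 5.1.** *Under Assumptions 3.1–3.2, let $h$ be nonrandom with $h\to0$ and $nh\to\infty$.*

a. *$\widehat\Sigma^+(h)$ is efficient under all three losses.*

b. *If $\Delta h\to\infty$, in particular if $c\ne1$, then $\widehat\Sigma^+(h)=\widehat\Sigma(h)$ with probability tending to one.*

c. *If $p=n$ and the data are normal, then $\mathbb E\,\mathcal R^{\rm MV}(\widehat\Sigma^+(h))\to0$.*

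## 6. Conclusion

Away from concentration one, quadratic shrinkage needs much less smoothing than was known: any vanishing bandwidth with $nh\to\infty$ suffices. Near $p=n$, the required smoothing depends on the loss and on $|n-p|$. The recommended bandwidth is too small there for the loss most relevant to portfolio selection and beamforming. A floor on the local bandwidth removes this defect and asymptotically changes nothing when $c\neq1$.

We have not settled the Minimum Variance loss for bandwidths with $nh\not\to\infty$, nor proved an upper bound matching Theorem 4.1. The results are asymptotic, and the constant in the floor has not been calibrated for small samples.

## Appendix A. Resolvent estimates

Assumptions 3.1–3.2 hold throughout, and $n$ is large. Constants $C$ may depend on the model and on parameters declared fixed, but not on $n$, $h$, indices or spectral arguments. Let $q\ge8$ satisfy $\mathbb E|X_{11}|^{2q}<\infty$, and put $\kappa:=q-1$. Thus $\kappa=7$ is always available, and $\kappa$ can be arbitrarily large for normal data.

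### A.1. Known results

Let $m_n(z):=n^{-1}\mathsf{Tr}(YY'/n-z)^{-1}$.

**(K1)** (Silverstein, 1995; Silverstein and Choi, 1995.) Almost surely, the spectral distribution of $YY'/n$ converges weakly to a law $F$ with mass $(1-c)_+$ at zero. Its Stieltjes transform $m$ extends continuously to $\mathbb C^+\cup(0,\infty)$, and $F$ has density $f=\operatorname{Im}m/\pi$ on $(0,\infty)$. On the open set $\mathcal O:=\{\lambda>0:f(\lambda)>0\}$, $m$ is real analytic. For $z\in\mathbb C^+\cup\mathcal O$, the point $w=-1/m(z)$ is the only zero in $\mathbb C^+$ of
$$\Psi(w,z):=c\int\frac{dH(\tau)}{\tau-w}+\frac z{w^2}-\frac{1-c}w .$$

**(K2)** $\|X\|/\sqrt n\to1+\sqrt c$ in probability (Yin, Bai and Krishnaiah, 1988). With $N:=\max(p,n)$, the smallest of the $r$ singular values of $X$ satisfies, for small $\epsilon>0$ (Livshyts, 2021),
$$\mathbb P\big(\sigma_{\min}(X)<\epsilon(\sqrt{N+1}-\sqrt r)\big)\le\big(C\epsilon\log(1/\epsilon)\big)^{\Delta}+e^{-N/C}.$$

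Fix $Z:=2+\overline T^{1/2}(1+\sqrt c)$.

### A.2. Identities

Let $y_k=\Sigma^{1/2}\xi_k$ be the $k$th observation, and write $\langle A\rangle:=\mathsf{Tr}(A)/n$. For $\zeta=x+\mathrm i\eta$ with $\eta>0$, define
$$G:=\zeta(S-\zeta^2)^{-1},\qquad G_k:=\zeta(S-y_ky_k'/n-\zeta^2)^{-1},$$
$$b:=\zeta+\langle\Sigma G\rangle,\qquad g_k:=\frac{-1}{\zeta+y_k'G_ky_k/n},\qquad g:=\zeta m_n(\zeta^2),\qquad w:=-\frac\zeta g=\frac{-1}{m_n(\zeta^2)} .$$
By Schur's formula, $g_k$ is the $k$th diagonal entry of $\zeta(YY'/n-\zeta^2)^{-1}$. Hence
$$g=\frac1n\sum_kg_k=\langle G\rangle-\frac{1-c_n}{\zeta}.$$

The function $\zeta/(s^2-\zeta^2)$ is the Stieltjes transform of the uniform law on $\{s,-s\}$. Therefore $\|G\|$, $\|G_k\|$, $|g_k|$ and $|g|$ are at most $1/\eta$, and $\operatorname{Im}G_k\succeq\eta G_k^*G_k$. Also, each $\varphi\in\{b,g_k,g\}$ maps $\mathbb C^+$ into itself, so the Schwarz–Pick lemma gives
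$$|(\log\varphi)'(\zeta)|\le1/\eta. \tag{A.1}$$
In particular, multiplying $\eta$ by $L\ge1$ changes $|\varphi|$ by at most a factor $L$ in either direction.

The Sherman–Morrison formula reads $G-G_k=g_kG_ky_ky_k'G_k/n$. Together with $1/|g_k|\ge\eta\|G_ky_k\|^2/n$, it yields
$$Gy_k=-\zeta g_kG_ky_k,\qquad |\mathsf{Tr}\,A(G-G_k)|\le\|A\|/\eta. \tag{A.2}$$

Define the following errors, which are linear in the matrix $A$:
$$e_k(A):=y_k'AG_ky_k/n-\langle\Sigma AG\rangle,\qquad \mathcal E(A):=\frac1n\sum_kg_ke_k(A).$$
Averaging $g_k(b+e_k(I))=-1$ gives $1+bg=-\mathcal E(I)$. Next, compute $\langle AGS\rangle$ once from $GS=\zeta I+\zeta^2G$ and once from (A.2). This gives
$$\langle A\rangle+g\langle(\Sigma-w)AG\rangle=-\mathcal E(A).$$

For $\rho>0$, let $D_\rho$ be the set of complex numbers at distance at least $\rho$ from $[\underline T,\overline T]$, and put
$$\mathcal E_\rho:=|\mathcal E(I)|+\sup_{v\in D_\rho}\ \max_{j=0,1}\ (1+|v|)\,\big|\mathcal E\big(\Sigma^j(\Sigma-v)^{-1}\big)\big| .$$
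Then
$$|1+bg|\le\mathcal E_\rho. \tag{A.3}$$
If $w\in D_\rho$, the choices $A=(\Sigma-w)^{-1}$ and $A=\Sigma(\Sigma-w)^{-1}$ give
$$\big|\langle(\Sigma-w)^{-1}\rangle+g^2+(1-c_n)g/\zeta\big|\le\mathcal E_\rho, \tag{A.4}$$
$$|g|\,|b-\zeta|\le\frac{C+\mathcal E_\rho}{1+|w|}. \tag{A.5}$$

### A.3. Size of the errors

**Lemma A.1.** *Fix $K,a_0>0$. Let $M\ge1$, and let $B$ be a nonrandom complex matrix with $\|B\|\le K/M$ and $\|B\|_F^2\le K/M$. Then, for $a\ge a_0$,*
$$\mathbb P(|\xi_k'B\xi_k-\mathsf{Tr}B|>a)\le Ca^{-q}M^{-\kappa}.$$

**Proof.** By two applications of Burkholder's inequality, the off-diagonal part has $L^{2q}$ norm at most $C\|B\|_F$. It therefore contributes at most $Ca^{-2q}M^{-q}$. The diagonal part is a sum of independent centered variables with $q$ moments. The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) bounds its contribution by
$$Ca^{-q}\sum_i|B_{ii}|^q+C\exp\big(-a^2/(C\|B\|_F^2)\big).$$
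Finally, $\sum_i|B_{ii}|^q\le\|B\|^{q-2}\|B\|_F^2\le CM^{-\kappa}$. □

Let $\mathcal B_K(\zeta)$ be the event that $1/K\le|b(x+\mathrm i\eta')|\le K$ for all $\eta'\in[\eta,1]$.

**Lemma A.2.** *Fix $K\ge1$ and $\rho,t>0$. For $1/n\le\eta\le1$,*
$$\mathbb P\big(\mathcal E_\rho(\zeta)>t,\ \mathcal B_K(\zeta)\big)\le C(n\eta)^{-\kappa}.$$

**Proof.** Put $M:=n\eta$, and let $A$ be nonrandom with $\|A\|\le1$. The matrix $B:=\Sigma^{1/2}AG_k\Sigma^{1/2}/n$ is independent of $\xi_k$, and $\|B\|\le\overline T/M$. On $\mathcal B_K$, (A.2) gives
$$\|B\|_F^2\le\overline T\operatorname{Im}\langle\Sigma G_k\rangle/M\le C/M.$$
Moreover, $e_k(A)$ differs from $\xi_k'B\xi_k-\mathsf{Tr}B$ by at most $\overline T/M$. So for any fixed $a_0>0$, Lemma A.1 yields
$$\mathbb P(|e_k(A)|>a,\ \mathcal B_K)\le Ca^{-q}M^{-\kappa}\qquad(a\ge a_0). \tag{A.6}$$
When $a\le2\overline T/M$, both $a$ and $M$ are bounded and (A.6) is trivial.

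Suppose that $|g_k(\zeta)|>2KL$ for some $L\ge1$. By (A.1), $|g_k(x+\mathrm iL\eta)|>2K$, which forces $L\eta<1$. On $\mathcal B_K(\zeta)$ it follows that $|e_k(I)|\ge|b|-1/|g_k|>1/(2K)$ at the point $x+\mathrm iL\eta$. Applying (A.6) at that point gives
$$\mathbb P(|g_k(\zeta)|>2KL,\ \mathcal B_K(\zeta))\le C(LM)^{-\kappa}. \tag{A.7}$$

Fix $t'>0$. We use the inequality $(\alpha\beta-1)_+\le\alpha^2\mathbb 1_{\{\alpha>1\}}+\beta^2\mathbb 1_{\{\beta>1\}}$ with $\alpha=|g_k|/(2K)$ and $\beta=2K|e_k(A)|/t'$. Integrating the tails (A.6)–(A.7) and averaging over $k$, we obtain
$$\mathbb E\big[(|\mathcal E(A)|-t')_+\mathbb 1_{\mathcal B_K}\big]\le CM^{-\kappa}.$$

Let $\Gamma$ be the boundary of the $\rho/2$-neighborhood of $[\underline T,\overline T]$. By Cauchy's formula, $\mathcal E_\rho$ is at most a constant times the average of $|\mathcal E((v-\Sigma)^{-1})|$ over $v\in\Gamma$. Take $t'$ small and apply the inequalities of Jensen and Markov. □

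### A.4. Bounds down to the eigenvalue spacing

**Lemma A.3.** *Fix $\epsilon\in(0,1)$. There are constants $K,C$ with the following property. For every $x>0$ with $\epsilon|1-c_n|\le x\le Z$, there is a random variable $W(x)\ge1$ such that $\mathbb P(W(x)>a)\le Ca^{-\kappa}$ for all $a>0$, and both $|b(x+\mathrm i\eta)|$ and $|g(x+\mathrm i\eta)|$ lie in $[1/K,K]$ whenever $W(x)/n\le\eta\le1$.*

**Proof.** Let $\rho:=\underline T/2$ and $\eta\le1$. We first find a constant $t\le1/2$ and numbers $K_x$, bounded uniformly in $x$, such that
$$\mathcal E_\rho\le t\ \text{ and }\ \frac1{2K_x}\le|b|\le2K_x\quad\Longrightarrow\quad\frac1{K_x}\le|b|\le K_x. \tag{A.8}$$
Assume the left-hand side, with $K_x\ge K_1$ for a large constant $K_1$. By (A.3),
$$\frac1{2|b|}\le|g|\le\frac2{|b|},\qquad \frac{|\zeta||b|}2\le|w|\le2|\zeta||b|.$$
Also, $|\zeta|\le Z+1$ and $|1-c_n|/|\zeta|\le1/\epsilon$.

*Suppose that $|b|<1/K_x$.* Then $|w|\le\rho$, so $w\in D_\rho$, and (A.4) gives $|g|^2\le|g|/\epsilon+C$. For large $K_1$ this contradicts $|g|\ge K_1/2$.

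*Suppose that $|b|>K_x$.* Then $|g||b-\zeta|\ge1/4$. Either $w\notin D_\rho$ or (A.5) applies. In both cases $|w|\le C_0$, where $C_0$ does not depend on $K_x$ or $t$. In particular,
$$x\le2C_0/K_x. \tag{A.9}$$
If $\operatorname{Re}w\le\rho$, then $w\in D_\rho$ and
$$\operatorname{Re}\langle(\Sigma-w)^{-1}\rangle\ge\gamma_0:=\frac{c\rho}{2(\overline T+C_0)^2}.$$
But (A.4) bounds this quantity by $t+|g|(|g|+1/\epsilon)$, and $|g|\le2/K_1$. Taking $t:=\min(\gamma_0,1)/2$ and $K_1$ large, we conclude that
$$\operatorname{Re}w>\rho. \tag{A.10}$$

Now fix $K_1$ and put $x_0:=\rho/(8K_1)$. For $x>x_0$, choose $K_x:=\max(K_1,2C_0/x_0)$, which makes (A.9) impossible. For $x\le x_0$, choose $K_x:=K_1$. Then (A.10) is impossible:

- If $\eta\ge x$, then $\operatorname{Re}\zeta^2\le0$, so $\operatorname{Re}m_n(\zeta^2)\ge0$ and $\operatorname{Re}w\le0$.
- If $\eta<x$, then $|w|\le2\cdot2x_0\cdot2K_1=\rho$.

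This proves (A.8).

Consider the scales $\eta_j:=2^{-j}$ with $0\le j\le\log_2n$. Let $j^*$ be the first $j$ with $\mathcal E_\rho(x+\mathrm i\eta_j)>t$, and put $W:=2n\eta_{j^*}$. If there is no such $j$, put $j^*:=\infty$ and $W:=2$.

At $\eta_0=1$ we have $1\le|b|\le Z+1+c_n\overline T\le K_1$. By induction, (A.1) and (A.8) show that $\mathcal B_{2K_x}(x+\mathrm i\eta_j)$ holds for all $j\le j^*$. Lemma A.2 then gives $\mathbb P(j^*=j)\le C(n\eta_j)^{-\kappa}$, which implies the tail bound for $W$. The bounds on $g$ follow from (A.3) at the scales $j<j^*$, and from (A.1) between them. □

Let $g_\infty(\zeta):=\zeta m(\zeta^2)$.

**Lemma A.4.** *Let $J$ be a compact subset of $\{x>0:x^2\in\mathcal O\}$, and let $\eta_n^*\le1$ satisfy $n\eta_n^*\to\infty$. For every $\gamma>0$,*
$$\sup_{x\in J}\mathbb P\Big(\sup_{\eta_n^*\le\eta\le1}|g(x+\mathrm i\eta)-g_\infty(x+\mathrm i\eta)|>\gamma\Big)\to0 .$$

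**Proof.** The function $w_\infty(\zeta):=-1/m(\zeta^2)$ is continuous on $J+\mathrm i[0,1]$, with compact range in $\mathbb C^+$. It suffices to prove the claim for $w-w_\infty$. Take $\gamma$ so small that $\operatorname{Im}w_\infty\ge3\gamma$.

By (K1) and compactness, there is $t>0$ such that $|\Psi(v,\zeta^2)|\ge3t$ whenever $\gamma\le|v-w_\infty(\zeta)|\le2\gamma$. If $w$ lies in this annulus and $n$ is large, the expression inside the modulus in (A.4) is within $t$ of $\Psi(w,\zeta^2)$. Hence
$$\mathcal E_\gamma\le t\ \text{ and }\ |w-w_\infty|\le2\gamma\quad\Longrightarrow\quad|w-w_\infty|<\gamma .$$

Use the scales $(1+\sigma)^{-j}\ge\eta_n^*$, $j\ge0$. By (A.1), a small fixed $\sigma$ ensures that an error below $\gamma$ at one scale stays below $2\gamma$ down to the next. By Lemmas A.2 and A.3, $\mathcal E_\gamma\le t$ at all these scales, outside an event of probability at most $C(n\eta_n^*)^{-\kappa}$. At $\eta=1$, the error tends to zero uniformly on $J$ by (K1). Induction over the scales completes the proof. □

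## Appendix B. The shrunken eigenvalues

### B.1. Upper and lower bounds

For $\epsilon\in(0,1)$, let $\Omega_\epsilon$ be the event that $S$ has rank $r$ and
$$s_1\ge\epsilon\Delta/n,\qquad s_r\le Z-1,\qquad \underline T/2\le\bar\lambda\le2\overline T .$$
By (K2), $\liminf_n\mathbb P(\Omega_\epsilon)\to1$ as $\epsilon\to0$. It therefore suffices to prove statements in probability on $\Omega_\epsilon$, for each fixed $\epsilon$.

Assign $s_i$ to the *cell* $\ell(i):=\lceil ns_i\rceil$, and put $W_\ell:=W(\ell/n)$. Sums over cells run over $\max(1,\epsilon\Delta)\le\ell\le Zn$. On $\Omega_\epsilon$, all $\ell(i)$ lie in this range, and $ns_i\ge\epsilon\ell(i)/2$. By Lemma A.3, $\mathbb EW_\ell^6\le C$.

**Lemma B.1.** *On $\Omega_\epsilon$, cell $\ell$ contains at most $CW_\ell$ of the $s_i$. Moreover,*
$$|a_i(h)|\le C\Big(1+\frac{W_{\ell(i)}}{nhs_i}\Big)\qquad\text{for all }h>0, \tag{B.1}$$
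$$|a_i(h)|^{-1}\le CW_{\ell(i)}\qquad\text{for all }0<h\le1/C. \tag{B.2}$$

**Proof.** Let $|x-\ell/n|\le\eta+1/n$. Move vertically from $\zeta$ to the height $\max(\eta,W_\ell/n)$, and then horizontally to the abscissa $\ell/n$. By (A.1), Lemma A.3 and the bound $|g|\le1$ above height one,
$$|g(\zeta)|\le C\Big(1+\frac{W_\ell}{n\eta}\Big). \tag{B.3}$$
Each $s_i$ in cell $\ell$ contributes at least $1/4$ to $\operatorname{Im}g((\ell+\mathrm i)/n)$. This proves the first claim.

Write $\sqrt{1+\mathrm ih}=\alpha+\mathrm i\beta$ with $\alpha,\beta>0$. Then $\alpha\beta=h/2$ and $1\le\alpha=\sqrt{1+\beta^2}\le1+\beta$. With $\zeta_i:=s_i\sqrt{1+\mathrm ih}$, definition (2.2) becomes
$$a_i(h)=-\frac{g(\zeta_i)}{\sqrt{1+\mathrm ih}}+\frac{(n-p)_+}{ns_i}\cdot\frac{\mathrm ih}{1+\mathrm ih}. \tag{B.4}$$
The last term has modulus at most $\min(1,h)/\epsilon$. The bound (B.3) applies at $\zeta_i$, and $|1+\mathrm ih|^{1/2}\operatorname{Im}\zeta_i\ge s_ih/2$. This gives (B.1).

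Now let $h$ be small, so that $hs_i/4\le\operatorname{Im}\zeta_i\le1$. If $\operatorname{Im}\zeta_i\ge W_{\ell(i)}/n$, then $|g(\zeta_i)|\ge1/C$ by Lemma A.3 and (A.1), and (B.2) follows from (B.4). Otherwise $nhs_i\le4W_{\ell(i)}$, and (B.2) follows from (2.3). □

**Lemma B.2.** *We have $\sum_{i\le r}\lambda_i^{-1}\asymp_Pn^2/\Delta$. For each $\gamma>0$ there is $L$ such that, with probability at least $1-\gamma$ for large $n$, at least $\Delta/L$ indices $i\le r$ satisfy $s_i\le L\Delta/n$.*

**Proof.** View $X$ as $r$ independent vectors in $\mathbb R^N$, and let $\mathrm{dist}_k$ be the distance from the $k$th vector to the span of the others. When $X$ has full rank, that span has codimension $\Delta$. Thus $\mathbb E[\mathrm{dist}_k^2;\ \text{full rank}]\le\Delta$. The identity $\sum_j\sigma_j(X)^{-2}=\sum_k\mathrm{dist}_k^{-2}$ (Tao and Vu, 2010, Lemma A.4) and Cauchy–Schwarz give
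$$\sum_{i\le r}\lambda_i^{-1}\ge\frac n{\overline T}\cdot\frac{r^2}{\sum_k\mathrm{dist}_k^2}.$$
The lower bound follows from Markov's inequality.

On $\Omega_\epsilon$, for any $L>0$, Lemma B.1 gives
$$\sum_{s_i>L\Delta/n}\lambda_i^{-1}\le Cn^2\sum_{\ell>L\Delta}W_\ell/\ell^2 .$$
The right side has mean at most $Cn^2/(L\Delta)$, with $C$ independent of $L$. Taking $L=\epsilon/2$ proves the upper bound.

Taking $L$ large shows that, with probability as close to one as desired, the indices with $s_i\le L\Delta/n$ contribute at least a constant multiple of $n^2/\Delta$ to the sum. Each contributes at most $n^2/(\epsilon\Delta)^2$. Their number is therefore at least a constant multiple of $\Delta$. Enlarging $L$ gives the stated form. □

In particular, $\widehat\delta_0\asymp_P1$ along any sequence with $p>n$.

### B.2. The oracle

We say that $t_i\to0$ *for most $i$* if $p^{-1}\#\{i:|t_i|>\gamma\}\to0$ in probability for every $\gamma>0$.

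Define $\delta(\lambda):=1/(\lambda|m(\lambda)|^2)$ on $\mathcal O$. If $c>1$, put $\delta(0):=1/((c-1)m(0))$. Elsewhere put $\delta:=1$. Since $F(\mathcal O)=\min(c,1)$, compact subsets of $\mathcal O$ asymptotically contain all but an arbitrarily small fraction of the positive eigenvalues.

**Lemma B.3.** *$\bar d_i-\delta(\lambda_i)\to0$ for most $i$.*

The first half of the proof is the calculation of Ledoit and Péché (2011). The second half is an elementary form of the two-resolvent method used by Lin and Pan (2024). We include both in order to cover $c=1$ and irregular spectra.

**Proof.** Write $R(z):=(S-z)^{-1}$, and fix $z=\zeta^2\in\mathbb C^+$. Lemma A.1 with $M=n$, (A.2) and the Borel–Cantelli lemma give $\max_k|e_k(I)|\to0$ almost surely. Consequently $\max_k|g_k-g|\to0$ and $bg\to-1$. The latter means that
$$\langle\Sigma R(z)\rangle\to-1-\frac1{zm(z)} .$$
So the measure with mass $\bar d_i/n$ at each $\lambda_i$ converges weakly, almost surely, to a measure $\mu_1$ with density $\delta f$ on $\mathcal O$. If $c>1$, then $\mu_1$ has mass $1/m(0)$ at zero, and the positive eigenvalues stay away from zero by (K2). In that case $\bar d_0\to\delta(0)$ in probability. If $c\le1$, null eigenvalues form a vanishing fraction.

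For $z_1,z_2\in\{z,\bar z\}$, apply (A.2) and Lemma A.1 to each term of
$$\langle\Sigma R(z_1)SR(z_2)\rangle=n^{-2}\sum_ky_k'R(z_2)\Sigma R(z_1)y_k .$$
Since $\zeta g_k\to zm(z)$ uniformly in $k$, we obtain, almost surely,
$$\langle\Sigma R(z_1)\Sigma R(z_2)\rangle\to Q(z_1,z_2):=\frac1{z_1m(z_1)\,z_2m(z_2)}\int\frac{t\,d\mu_1(t)}{(t-z_1)(t-z_2)} .$$
By equicontinuity, this holds almost surely for all $z$ at once.

In the basis $(u_i)$, all terms of $\langle(\Sigma\operatorname{Im}R)^2\rangle$ are nonnegative. Keep only the diagonal ones. If $\mu_2$ is a subsequential limit of the measures with mass $\bar d_i^{\,2}/n$ at $\lambda_i$, $i\le r$, then for $z=\lambda+\mathrm i\sigma$,
$$\int\frac{\sigma^3}{|t-z|^4}\,d\mu_2(t)\le\frac\sigma2\big[Q(z,\bar z)-\operatorname{Re}Q(z,z)\big].$$

Let $\sigma\downarrow0$ with $\lambda\in\mathcal O$. Continuity of $\delta f$ gives $\sigma Q(z,\bar z)\to\pi\delta(\lambda)^2f(\lambda)$ and $\sigma Q(z,z)\to0$. Since $\mu_2\le\overline T^2F$, the measure $\mu_2$ has a density on $\mathcal O$, and the left side tends almost everywhere to $\pi/2$ times that density. The density is therefore at most $\delta^2f$.

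For continuous $\phi\ge0$ with compact support in $\mathcal O$, it follows that
$$\limsup_n\frac1n\sum_i\phi(\lambda_i)\big(\bar d_i-\delta(\lambda_i)\big)^2\le\int\phi\,(\delta^2-2\delta^2+\delta^2)f=0 .\qquad\square$$

### B.3. Consistency for most eigenvalues

**Lemma B.4.** *Let $h\to0$. Then $\widehat\delta_i-\bar d_i\to0$ for most $i$ if and only if $nh\to\infty$.*

**Proof.** By Lemma B.3, we may replace $\bar d_i$ with $\delta(\lambda_i)$.

*Sufficiency.* If $c>1$, then $\widehat\delta_0\to\delta(0)$ in probability by (K1) and (K2). It remains to treat the $s_i$ in a compact set $J$ as in Lemma A.4. Apply that lemma on a slightly larger compact set, with $\eta_n^*:=h\min J/4$. Among the cells that meet $J$, call $\ell$ *bad* if the supremum in the lemma exceeds $\gamma$ at $x=\ell/n$.

By Cauchy–Schwarz, $\mathbb E[n^{-1}\sum_{\ell\text{ bad}}W_\ell]\to0$. So bad cells contain a vanishing fraction of the $s_i$. For the other $s_i\in J$,
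$$|\operatorname{Re}\zeta_i-\ell(i)/n|\le1/n+Ch^2=o(\operatorname{Im}\zeta_i).$$
Hence (A.1) and (B.4) give $|a_i+g_\infty(s_i)|\le\gamma+o(1)$. Since $|g_\infty(s_i)|^{-2}=\delta(\lambda_i)$ and $\gamma$ is arbitrary, the claim follows.

*Necessity.* Suppose that the convergence holds, and that $nh\to\theta<\infty$ along a subsequence. By (2.3), $\widehat\delta_i\le(nh)^2\lambda_i$ for $i\le r$, so $\theta>0$.

Put $v_i:=m_n(\lambda_i+\mathrm ih\lambda_i)$. Fix a smooth nonzero $\phi\ge0$ with compact support in $\mathcal O$. For the $\lambda_i$ in this support, (B.4) shows that $|v_i|-|m(\lambda_i)|\to0$ for most $i$, and (B.3) gives $|v_i|\le CW_{\ell(i)}$. Therefore
$$\frac1n\sum_i\frac{\phi(\lambda_i)^2}{\operatorname{Im}m(\lambda_i)}\operatorname{Re}\big(\overline{m(\lambda_i)}\,v_i\big)\le\int\frac{\phi^2|m|^2}{\operatorname{Im}m}\,dF+o_P(1). \tag{B.5}$$
With $\phi_1:=\phi^2\operatorname{Re}m/\operatorname{Im}m$, the left side equals
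$$\frac1n\sum_i\phi_1(\lambda_i)\operatorname{Re}v_i+\frac1n\sum_i\phi(\lambda_i)^2\operatorname{Im}v_i .$$

The first average is the integral of the kernel
$$\frac{\phi_1(\lambda)(\mu-\lambda)}{(\mu-\lambda)^2+h^2\lambda^2}$$
against two copies of the spectral distribution of $YY'/n$. Because $\phi_1$ is Lipschitz with compact support in $(0,\infty)$, the symmetrized kernel is bounded uniformly in $h$. It vanishes near $(0,0)$ and converges locally uniformly off the diagonal. Since $F$ has no positive atoms, the limit is unchanged when the spectral distribution is replaced with $F$. The first average thus tends almost surely to $\int\phi_1\operatorname{Re}m\,dF$.

For the second average, put $t_i:=\log\lambda_i$ and $\chi_i:=\phi(\lambda_i)/s_i$. Keep only pairs of eigenvalues in the support of $\phi$. The average is then at least
$$\frac1{n^2}\sum_{i,j}\chi_i^2\frac h{(e^{t_j-t_i}-1)^2+h^2}\ \ge\ \frac1{n^2}\sum_{i,j}\chi_i\chi_j\frac h{(t_i-t_j)^2+h^2}-o(1).$$
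Here we used $\chi_i^2+\chi_j^2\ge2\chi_i\chi_j$, and the fact that the difference of the two kernels is bounded and tends to zero off the diagonal. By Fourier inversion, the last double sum, with its factor $n^{-2}$, equals $\int_0^\infty e^{-a}V_n(a/h)\,da$, where
$$V_n(T):=\frac12\int_{-T}^T\Big|\frac1n\sum_i\chi_ie^{\mathrm i\omega t_i}\Big|^2d\omega .$$

We bound $V_n$ below in two ways. First, Fatou's lemma and Plancherel's theorem give, for every $a>0$,
$$\liminf_nV_n(a/h)\ge V:=\pi\int\phi^2f^2=\int\phi^2\operatorname{Im}m\,dF .$$
Second, insert the weight $1-|\omega|/T$ and keep only the diagonal terms, which is allowed because the Fejér kernel is nonnegative. This gives $V_n(T)\ge T\sum_i\chi_i^2/(2n^2)$. Hence $\liminf_nV_n(a/h)\ge\gamma_1a$, where $\gamma_1:=(2\theta)^{-1}\int\phi^2\lambda^{-1}dF>0$.

The lower limit of the second average is therefore at least
$$\int_0^\infty e^{-a}\max(V,\gamma_1a)\,da>V .$$
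This contradicts (B.5). □

## Appendix C. Proofs of the theorems

Put
$$\omega_1:=(nh^2\Delta)^{-1},\qquad\omega_2:=(nh^4\Delta^3)^{-1}.$$
For statements in probability, let $h\to0$ and work on $\Omega_\epsilon$. If $p>n$, we also restrict to $\epsilon\le\widehat\delta_0\le1/\epsilon$, as Lemma B.2 allows. Lemma B.1 gives
$$\frac1p\sum_i\widehat\delta_i^{\,5/2}\le C+\frac Cn\sum_\ell W_\ell^6=O_P(1). \tag{C.1}$$
For $j=1,2$, it also gives $\widehat\delta_i^{-j}\le C+E_{ij}$ with $E_{ij}\ge0$ and
$$\frac1p\sum_iE_{ij}\le\frac Cn\sum_\ell\frac{W_\ell^{2j+1}}{(\ell h)^{2j}}=O_P(\omega_j). \tag{C.2}$$

We use the following consequence of Hölder's inequality.

**(U)** Suppose that $t_i\to0$ for most $i$, and that $0\le t_i\le v_i+E_i$ with $v_i,E_i\ge0$ and $p^{-1}\sum_iv_i^{5/4}=O_P(1)$. Then $p^{-1}\sum_it_i\le o_P(1)+p^{-1}\sum_iE_i$.

### C.1. Sufficiency in Theorem 3.1

Each of the three conditions implies $nh\to\infty$, because $\Delta\le Cn$. So Lemma B.4 applies. We have
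$$(\widehat\delta_i-\bar d_i)^2\le C(1+\widehat\delta_i^2),\qquad\psi(\bar d_i/\widehat\delta_i)\le C(1+\widehat\delta_i+\widehat\delta_i^{-1}).$$
Whenever $h\to0$ and $nh\to\infty$, (U), (C.1) and (C.2) therefore yield
$$\mathcal R^{\rm FR}=o_P(1),\qquad\mathcal R^{\rm IS}\le o_P(1)+O_P(\omega_1),\qquad\frac1p\sum_i(\widehat\delta_i^{-1}-\bar d_i^{-1})^2\le o_P(1)+O_P(\omega_2). \tag{C.3}$$
If $\omega_2\to0$, the last bound and (2.1) give $\mathcal R^{\rm MV}=o_P(1)$. □

### C.2. Proof of Theorem 3.2

By Lemma B.2 and (2.3), for large $L$ and with probability close to one, there is a set $I$ of at least $\Delta/L$ indices on which
$$\widehat\delta_i^{-1}\ge(L\Delta h)^{-2}.$$
In both parts of the theorem $\Delta h\to0$, because $nh\to\infty$ while $nh\cdot\Delta h$, respectively $nh\cdot(\Delta h)^3$, is bounded. In particular, $\Delta/n=\Delta h/(nh)\to0$.

(a) The indices in $I$ contribute at least $\Delta(\Delta h)^{-2}/(Cn)=\omega_1/C$ to $\mathcal R^{\rm IS}$. The upper bound is in (C.3).

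(b) We first note that
$$\frac1p\sum_i\widehat\delta_i^{-1}\asymp_P1+\omega_1 .$$
The upper bound is (C.2). The lower bound comes from Lemma B.4 and the set $I$. Using (C.2) again, and the fact that $\omega_2$ is bounded below,
$$\mathcal R^{\rm MV}\le\frac{\overline T}p\sum_i\pi_i^2=O_P\Big(\frac{\omega_2}{(1+\omega_1)^2}\Big).$$
Since $\omega_2/\omega_1^2=n/\Delta$, the right side is $O_P(\min\{\omega_2,n/\Delta\})$.

Conversely, with probability close to one, every $i\in I$ satisfies
$$\pi_i\ge\frac{(\Delta h)^{-2}}{C(1+\omega_1)}\ge\frac1{2C}\min\Big\{(\Delta h)^{-2},\frac n\Delta\Big\}\to\infty ,$$
whereas $\bar\pi_i\le\overline T/\underline T$. By (2.1),
$$\mathcal R^{\rm MV}\ge\frac\Delta{Cn}\min\Big\{(\Delta h)^{-4},\frac{n^2}{\Delta^2}\Big\}=\frac1C\min\Big\{\omega_2,\frac n\Delta\Big\}.\qquad\square$$

### C.3. Necessity in Theorem 3.1

By (2.1), efficiency under Frobenius or Inverse Stein's loss implies $\widehat\delta_i-\bar d_i\to0$ for most $i$. Lemma B.4 then gives $nh\to\infty$, which proves (a). Now let $nh\to\infty$. If the quantity in (b) or (c) does not tend to infinity, it is bounded along a subsequence. Theorem 3.2 rules out efficiency along that subsequence. □

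### C.4. Proof of Theorem 4.1

We make $\lambda_1$ unusually small by conditioning on the last observation, while the other observations control the rest of the spectrum.

Let $y:=y_n$ and $S^-:=S-yy'/n$. This is the sample covariance matrix of $n-1$ observations from the population $\frac{n-1}n\Sigma$, so all the lemmas apply to it. Mark its quantities with a minus sign. For suitable constants $\epsilon$ and $L$, the event
$$\mathcal A:=\Big\{\epsilon/n\le s_1^-\le L/n,\ \ \sum_\ell(W_\ell^-)^3/\ell^2\le L\Big\}$$
has probability at least $1/2$, by (K2) and Lemmas A.3 and B.2. It does not depend on $y$.

By (A.2), $|ng-(n-1)g^-|\le2/\eta$ for every value of $y$. So (B.3) holds for $g$ with the cells and the variables $W_\ell^-$ of the smaller sample. The cell count and (B.1) were deduced from (B.3) and (B.4), and the last term of (B.4) vanishes at $p=n$. Thus they also hold with $W_\ell^-$. By interlacing, $s_i\ge s_1^-$ for $i\ge2$. On $\mathcal A\cap\{s_n\le Z-1\}$, we conclude that
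$$\sum_{i\ge2}\widehat\delta_i^{-1}\le C(n+h^{-2})\qquad\text{simultaneously for all }h>0. \tag{C.4}$$

Let $v$ be a unit null vector of $S^-$, and let $u$ be a unit eigenvector for its smallest positive eigenvalue. Given $S^-$, the pair $(v'y,u'y)$ is centered normal, with covariance eigenvalues in $[\underline T,\overline T]$. For $0<t\le1$, the event $\{|v'y|\le t|u'y|\}$ therefore has conditional probability at least $t/C$.

The vector $v-(v'y/u'y)u$ is orthogonal to $y$ and has norm at least one. On the intersection of the last event with $\mathcal A$, its Rayleigh quotient shows that $s_1\le tL/n$.

Choose $t:=\min\{1,1/(h_0\sqrt n)\}$. For every $h\le h_0$, (2.3) gives
$$\widehat\delta_1^{-1}\ge(Lht)^{-2}\ge L^{-2}\max(n,h^{-2}).$$
Together with (C.4), this yields $\pi_1\ge n/C$. By (2.1), $\mathcal R^{\rm MV}\ge n/C$ simultaneously for all $h\le h_0$.

For normal data $\mathbb P(s_n>Z-1)$ is exponentially small, while $t\ge n^{-1/2}$. The preceding events therefore hold together with probability at least $t/C$. The expectation in the theorem is at least $nt/C$, as claimed. □

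### C.5. Proof of Theorem 5.1

(a) Since $nh_is_i\ge\bar\lambda^{1/2}$, (B.1) gives $|a_i(h_i)|\le CW_{\ell(i)}$ on $\Omega_\epsilon$. If $h_i=h$, then (B.2) applies. Otherwise (2.3) gives $|a_i(h_i)|\ge\bar\lambda^{-1/2}$. In both cases,
$$\widehat\delta_i^{\,+}+1/\widehat\delta_i^{\,+}\le CW_{\ell(i)}^2\qquad(i\le r). \tag{C.5}$$
As in (C.1), the averages of $(\widehat\delta_i^{\,+})^{5/2}$ and $(\widehat\delta_i^{\,+})^{-5/2}$ are $O_P(1)$.

For the $s_i$ in any fixed compact subset of $(0,\infty)$, we eventually have $h_i=h$. So $\widehat\delta_i^{\,+}-\bar d_i\to0$ for most $i$, by Lemma B.4. Now (U) gives (C.3) without the terms in $\omega_1$ and $\omega_2$.

(b) On $\Omega_\epsilon$ we have $nhs_1\ge\epsilon\Delta h\to\infty$, so the floor is eventually inactive.

(c) At $p=n$, Lemma A.3 covers every cell $1\le\ell\le Zn$, and the last term of (B.4) vanishes. The cell count and (C.5) then need no lower bound on $s_1$. They hold on the event $\{s_n\le Z-1,\ \underline T/2\le\bar\lambda\le2\overline T\}$. On that event, Jensen's inequality gives
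$$\mathcal R^{\rm MV}\le\overline T\Big[\frac1p\sum_i(\widehat\delta_i^{\,+})^{-2}\Big]\Big[\frac1p\sum_i\widehat\delta_i^{\,+}\Big]^2\le C\Big[\frac1n\sum_\ell W_\ell^5\Big]^3 .$$
For normal data we may take $\kappa>30$, so the right side is bounded in $L^2$. The complementary event has exponentially small probability, and $\mathcal R^{\rm MV}\le\overline Tp$ always. The regret is thus uniformly integrable, and (a) completes the proof. □
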